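\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{Quadratic functional estimation in inverse problems:\\
a short proof of the exact risk asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Butucea and M\'eziani computed the maximal risk, with its asymptotic constant, of a
Pinsker-type estimator of $\sum_{i\geq 1}\theta_i^2$ in a Gaussian sequence model whose noise
level grows like $i^\gamma$. We give a short proof of their two theorems. On an ellipsoid,
the upper bound is immediate from the form of the weights, and it is matched by the signal
that has all its energy in the first coordinate. One pair of inequalities covers smooth and
super-smooth signals, with no saddle point and no asymptotics of exponential sums.
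It also shows that the formula stated at the critical smoothness $\alpha=\gamma+1/4$ lacks
a term, which we supply.
\end{abstract}

\noindent {\bf Mathematics Subject Classification:} 62G05, 62G20\\

\noindent {\bf Key Words:} ellipsoid, exact constant, Gaussian sequence model,
inverse problem, Pinsker weights, quadratic functional, second order risk.

\section{Introduction}

The data are
\begin{equation}\label{model}
Y_i=\theta_i+\epsilon\,\xi_i,\qquad i\geq 1,
\end{equation}
where the $\xi_i$ are independent centered Gaussian variables with standard deviations
$\sigma_i=i^\gamma$, $\gamma\geq 0$. The quantity of interest is
$Q(\theta)=\sum_{i\geq 1}\theta_i^2$, and the signal is known to lie in
\begin{equation}\label{class}
\Sigma=\Big\{\theta:\ \sum_{i\geq 1}a_i^2\theta_i^2\leq L\Big\},\qquad L>0.
\end{equation}
Here $a_x=x^\alpha$ (smooth signals) or $a_x=\exp(\beta x^r)$ (super-smooth signals) for real
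$x\geq 1$, with $\alpha,\beta,r>0$. One arrives at (\ref{model}) when a signal is seen in
white noise through an operator with singular values $i^{-\gamma}$, after expanding the
observation in the singular basis and dividing by these values.

\bigskip

For direct observations, Fan~\cite{fan} found the optimal rates of estimation of quadratic
functionals. Donoho and Nussbaum~\cite{dn} found an estimator that is asymptotically minimax
among quadratic ones, and Cai and Low~\cite{cl} treated parameter sets on which quadratic
estimators are suboptimal. For indirect observations, Butucea~\cite{butucea} worked in the
convolution model. Butucea and M\'eziani~\cite{bm} studied (\ref{model}) with weights of the
type introduced by Pinsker~\cite{pinsker}, and obtained the constants in the maximal risk and
in its second order term. Later, Kroll~\cite{kroll} established the minimax rates even for a
partially unknown operator, with unspecified constants. The only earlier proof of the exact
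constants that we know is that of~\cite{bm}. We refer throughout to its arXiv version and
have not compared it with the journal version.

That proof solves the stationarity equations of a Lagrangian in the weights and the signal.
The solution $\theta^*$ is spread over a growing number of coordinates. It has to be
normalized, the terms of the risk have to be evaluated at it, and a remainder has to be
bounded. For super-smooth signals this uses two lemmas on exponential sums and integrals,
with three cases according to $r$.

\bigskip

Our proof does not need $\theta^*$. With Pinsker weights, the bias is the same at all boundary
points of $\Sigma$ supported below the cut-off, so we are free to use
$(\sqrt L/a_1,0,0,\ldots)$. At this point the remainder is a single explicit term, and
everywhere else it can be dropped because of its sign. What is left to compute is one sum
for each theorem, the variance of the estimator at $\theta=0$.

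The tools are standard. The decomposition of the risk and the bound on the bias are
in~\cite{bm}. Bounding the signal-dependent part of the variance by its largest coefficient
is usual in the study of rates, see for instance~\cite{kroll}. Testing a diagonal estimator
on the coordinate axes is in the spirit of the quadratic convexity arguments of Donoho, Liu
and MacGibbon~\cite{dlm} and of~\cite{cl}. Our contribution is to notice that the first axis
alone gives every constant in the theorems of~\cite{bm}, and corrects one of them.

Section~\ref{proc} states the results and Section~\ref{proofs} proves them in full. The
Appendix, which the proofs do not use, explains in what sense the estimator is optimal.

\section{Estimation procedure and results}\label{proc}

For a cut-off $W\geq 1$, the estimator of~\cite{bm} is the finite sum
\begin{equation}\label{estimator}
\widetilde Q=\sum_{i\geq 1}h_i\,(Y_i^2-\epsilon^2\sigma_i^2),\qquad
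h_i=\Big(1-\frac{a_i^2}{a_W^2}\Big)_+ .
\end{equation}
We denote its risk and the parametric term by
$$
R(\theta)=E\big[(\widetilde Q-Q(\theta))^2\big],\qquad
P(\theta)=4\epsilon^2\sum_{i\geq 1}\sigma_i^2\theta_i^2 .
$$
The second order risk is $R-P$. It is read as $-\infty$ where $P=\infty$, which can happen on
$\Sigma$ only in the smooth case with $\alpha<\gamma$. Limits are taken as $\epsilon\to 0$,
and $u\sim v$ means $u/v\to 1$.

\bigskip

We begin with smooth signals. Put
$$
D=4\alpha+4\gamma+1,\qquad B=\frac{4\alpha}{D\,(2\alpha+4\gamma+1)}.
$$

\begin{theorem}\label{smooth}
Take $a_x=x^\alpha$ and $W=\big\lfloor (L^2/B)^{1/D}\epsilon^{-4/D}\big\rfloor$ in
(\ref{class}) and (\ref{estimator}). For all $\alpha>0$ and $\gamma\geq 0$,
\begin{align}
\sup_{\theta\in\Sigma}R(\theta)
&=4L\epsilon^2+C\,\epsilon^{16\alpha/D}(1+o(1)),\label{first}\\
\sup_{\theta\in\Sigma}\big[R(\theta)-P(\theta)\big]
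&=C\,\epsilon^{16\alpha/D}(1+o(1)),\label{second}
\end{align}
where
$$
C=C(\alpha,\gamma,L)=\frac{L^{2(4\gamma+1)/D}}{4\gamma+1}
\Big(\frac{2\alpha+4\gamma+1}{4\alpha}\Big)^{-4\alpha/D}D^{(4\gamma+1)/D}.
$$
\end{theorem}

Theorem~1 of~\cite{bm} makes two assertions. One is (\ref{second}) for $\alpha>\gamma+1/4$.
The other is that $\sup_\Sigma R\sim C\epsilon^{16\alpha/D}$ for $\alpha\leq\gamma+1/4$. When
$\alpha<\gamma+1/4$ this follows from (\ref{first}), since then $16\alpha/D<2$.

When $\alpha=\gamma+1/4$ the latter assertion is false as stated. Here $16\alpha/D=2$ and
$C=L/\sqrt{3\alpha}$, and (\ref{first}) gives
$$
\sup_{\theta\in\Sigma}R(\theta)\sim(4L+C)\,\epsilon^2 .
$$
The term $4L\epsilon^2$ is lost in~\cite{bm} because $P$ is evaluated only at $\theta^*$,
where it is negligible. The critical value belongs with (\ref{second}), in agreement with
the introduction of that paper.

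\bigskip

We turn to super-smooth signals.

\begin{theorem}\label{super}
Take $a_x=\exp(\beta x^r)$ with $\beta,r>0$, fix any $c>0$, and let $W$ solve
\begin{equation}\label{cutoff}
W^{4\gamma+(1-r)_+}\exp\big(4\beta W^r-2\beta rW^{r-1}I_{(r>1)}\big)=c\,\epsilon^{-4}.
\end{equation}
Then, for all $\gamma\geq 0$,
$$
\sup_{\theta\in\Sigma}\big[R(\theta)-P(\theta)\big]
=\frac{2\epsilon^4}{4\gamma+1}
\Big(\frac{\log(1/\epsilon)}{\beta}\Big)^{(4\gamma+1)/r}(1+o(1)).
$$
\end{theorem}

Theorem~2 of~\cite{bm} is the case $r\leq 2$, with a particular value of $c$.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{smooth}]
Up to (\ref{key}), the argument applies to both kinds of ellipsoid. The variables
$Y_i^2-\epsilon^2\sigma_i^2$ are independent, with means $\theta_i^2$ and variances
$2\epsilon^4\sigma_i^4+4\epsilon^2\sigma_i^2\theta_i^2$. Hence
\begin{equation}\label{risk}
R(\theta)=b(\theta)^2+V+4\epsilon^2\sum_{i\leq W}h_i^2\sigma_i^2\theta_i^2,
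\end{equation}
where
$$
b(\theta)=\sum_{i\geq 1}(1-h_i)\theta_i^2,\qquad
V=2\epsilon^4\sum_{i\leq W}h_i^2\sigma_i^4 .
$$
Put $M=L/a_W^2$. Since $1-h_i=\min(1,a_i^2/a_W^2)$, we have $0\leq b\leq M$ on $\Sigma$, and
$b=M$ at the point $\theta^\circ=(\sqrt L/a_1,0,0,\ldots)$ of $\Sigma$. The last term of
(\ref{risk}) never exceeds $P(\theta)$. At $\theta^\circ$ it falls short of $P$ by
$4\epsilon^2(1-h_1^2)L/a_1^2=4\epsilon^2(1+h_1)M\leq 8\epsilon^2M$. Therefore
\begin{equation}\label{key}
M^2+V-8\epsilon^2M\ \leq\ R(\theta^\circ)-P(\theta^\circ)\ \leq\
\sup_\Sigma\,(R-P)\ \leq\ M^2+V .
\end{equation}

Now let $a_x=x^\alpha$, so that $M=LW^{-2\alpha}$ and $P(\theta^\circ)=4L\epsilon^2$. The ratio
$\sigma_i^2/a_i^2$ is monotone in $i$, hence at most $1+W^{2\gamma-2\alpha}$ for
$1\leq i\leq W$. So on $\Sigma$ the last term of (\ref{risk}) is at most
$4L\epsilon^2+4\epsilon^2W^{2\gamma}M$. Together with the first inequality of (\ref{key}),
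this gives
\begin{equation}\label{key2}
M^2+V-8\epsilon^2M\ \leq\ \sup_\Sigma R-4L\epsilon^2\ \leq\ M^2+V+4\epsilon^2W^{2\gamma}M .
\end{equation}

By the choice of $W$, we have $W\to\infty$ and $B\epsilon^4W^{4\gamma+1}\sim M^2$. In
particular $\epsilon^2\leq\epsilon^2W^{2\gamma}=O(MW^{-1/2})$, so the outer members of
(\ref{key}) and (\ref{key2}) all equal $M^2+V+o(M^2)$. Finally, by convergence of Riemann sums,
$$
\frac{V}{2\epsilon^4W^{4\gamma+1}}\to\int_0^1x^{4\gamma}(1-x^{2\alpha})^2dx
=\frac1{4\gamma+1}-\frac2{2\alpha+4\gamma+1}+\frac1D=\frac{2\alpha B}{4\gamma+1}.
$$
Thus $V\sim 4\alpha M^2/(4\gamma+1)$, and
$$
M^2+V\sim\frac{D}{4\gamma+1}\,L^2W^{-4\alpha}
\sim\frac{DL^2}{4\gamma+1}\Big(\frac{B\epsilon^4}{L^2}\Big)^{4\alpha/D}
=C\epsilon^{16\alpha/D}.
$$
Now (\ref{key2}) yields (\ref{first}), and (\ref{key}) yields (\ref{second}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{super}]
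The left side of (\ref{cutoff}) is continuous in $W$ and bounded for bounded $W$, and its
logarithm is equivalent to $4\beta W^r$ at infinity. So a solution exists for small
$\epsilon$, and any solution satisfies $W\sim(\log(1/\epsilon)/\beta)^{1/r}$.

Fix $0<t<1$. For $i\leq tW$ we have $h_i\geq 1-e^{-2\beta(1-t^r)W^r}\to 1$, whence
$$
(1-o(1))\sum_{i\leq tW}i^{4\gamma}\ \leq\ \frac{V}{2\epsilon^4}\ \leq\ \sum_{i\leq W}i^{4\gamma}.
$$
As $t$ can be arbitrarily close to $1$, we get $V\sim 2\epsilon^4W^{4\gamma+1}/(4\gamma+1)$.
This is equivalent to the expression in the theorem. Moreover, (\ref{cutoff}) implies
$$
M^2=L^2e^{-4\beta W^r}\leq\frac{L^2}{c}\,\epsilon^4W^{4\gamma+(1-r)_+}=o(V).
$$
Since also $\epsilon^4=o(V)$, we have $\epsilon^2M=o(V)$, and (\ref{key}) gives
$\sup_\Sigma(R-P)\sim V$.
\end{proof}

\section{Appendix}

In~\cite{bm} the Lagrangian also serves to select the weights, by minimizing
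$\sup_\Sigma b^2+V$. The following comparison, familiar from linear minimax estimation on
ellipsoids, leads to the same weights.

\begin{lemma}\label{weights}
Let $g_i\in[0,1]$ be weights of which only finitely many are nonzero. There is a real
$W\geq 1$ such that $\sup_\Sigma\sum_i(1-g_i)\theta_i^2=L/a_W^2$ and the weights in
(\ref{estimator}) satisfy $h_i\leq g_i$ for all $i$.
\end{lemma}

\begin{proof}
The supremum equals $L\kappa$, where $\kappa=\sup_i(1-g_i)/a_i^2\in(0,a_1^{-2}]$. Define $W$
by $a_W^{-2}=\kappa$. Then $g_i\geq(1-\kappa a_i^2)_+=h_i$.
\end{proof}

Replacing $g$ by $h$ therefore keeps the maximal bias and does not increase $V$. For smooth
signals and large $W$, the sum $M^2+V$ is equivalent to
$L^2W^{-4\alpha}+4\alpha B\epsilon^4W^{4\gamma+1}/(4\gamma+1)$. This expression is smallest
when $B\epsilon^4W^D=L^2$, which is the cut-off of Theorem~\ref{smooth} before rounding.

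\bigskip

It was conjectured in~\cite{bm} that $C$ is the sharp minimax constant. Among all estimators
this is not so, because the bias of $\widetilde Q$ has a fixed sign and can be centered. The
device is not new: the quadratic estimators of~\cite{dn} and~\cite{cl} allow an additive
constant.

\begin{lemma}\label{shift}
In the setting of Theorem~\ref{smooth}, the risk of $\widetilde Q+M/2$ satisfies
(\ref{first}) and (\ref{second}) with $\leq$ in place of $=$ and $\rho C$ in place of $C$,
where
$$
\rho=\frac{16\alpha+4\gamma+1}{16\alpha+16\gamma+4}<1 .
$$
\end{lemma}

\begin{proof}
The shift replaces $b^2$ in (\ref{risk}) by $(b-M/2)^2\leq M^2/4$. So the upper bounds in
(\ref{key}) and (\ref{key2}) hold with $M^2/4$ in place of $M^2$. Since
$V\sim 4\alpha M^2/(4\gamma+1)$, we have $M^2/4+V\sim\rho\,(M^2+V)$.
\end{proof}

\end{document}
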